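# The Exact Fault Threshold of Locally Private Resilient Vector Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what fraction of Byzantine agents vector consensus can tolerate when each agent's messages must be $\varepsilon$-locally differentially private. We consider $n$ synchronous agents with a broadcast channel, initial states in a ball of radius $R$ in $\mathbb R^d$, and a faulty set fixed in advance. As $n\to\infty$, the threshold is
$$\beta^*=\frac{1-e^{-\varepsilon}}{d+1}.$$
At any fixed fraction above $\beta^*$, every private algorithm, however interactive, can be forced to err by $\Omega(R/d)$ with probability $\Omega(1/d)$. At any fixed fraction below $\beta^*$, we give an algorithm whose common output is, with high probability, exponentially close in $n$ to the convex hull of the normal agents' initial states. If the states come from a known finite set, the output lies exactly in the hull with high probability once $n$ is large enough. For fixed $d$, a fixed relative margin below $\beta^*$, $\varepsilon\le1$, at least one fault, and large $\varepsilon^2n$, the optimal error is $R\exp(-\Theta(\varepsilon^2n))$. The constants of this algorithm grow quickly with $d$. A second algorithm has polynomial dependence on $d$ and tolerates a small constant multiple of $\beta^*$.

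## I. Introduction

In *resilient vector consensus*, agents must agree on a point in the convex hull of the normal agents' initial states, although some unidentified agents behave arbitrarily. The task arises in multi-robot rendezvous, group decision-making, and distributed learning. Its basic limit is geometric: in dimension $d$, the faulty fraction must be smaller than $1/(d+1)$.

Initial states are often sensitive, and an eavesdropper may read every message. The usual remedy is to add noise to the transmitted states, which moves the final value away from the hull. Liu *et al.* [1] initiated the study of this problem for vector states. They set aside local differential privacy (local DP) as too demanding when the range of states is large, and adopted concentrated geo-privacy (CGP) instead.

We show that local DP is compatible with very high accuracy, and that the range of states enters only through its logarithm. Its main cost is in fault tolerance, which is multiplied by exactly $1-e^{-\varepsilon}$. The related work falls into four groups.

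**Resilient vector consensus** without privacy is solvable in synchronous complete networks with $f$ faults exactly when $n>\max\{3,d+1\}f$ [2]. See [3] for asynchronous systems. Iterative algorithms use Tverberg points [4] or centerpoints [5]. Approximate centerpoints of nearly optimal depth can now be computed in time polynomial in $d$ [6], [7]. All these methods exchange states in the clear.

**Privacy-preserving resilient consensus** by noise addition was studied for scalars in [8] and for vectors in [1]. Safety is required of the expected state, while a single run is controlled by a variance bound. A related trade-off for distributed learning appears in [9]. These works do not identify the largest tolerable faulty fraction.

**Private convex hull algorithms** find a point in the hull of a data set held by a trusted curator [10], [11]. Without a curator and without faults, noisy binary search finds scalar quantiles with logarithmic dependence on the domain size [12].

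**Manipulation attacks** on local DP were analyzed by Cheu, Smith, and Ullman [13]; see also [14]. They showed that a corrupted user of a noninteractive protocol can have the influence of about $1/\varepsilon$ users, and found the order of the breakdown point for several estimation problems. Our attack builds on this effect.

Three difficulties stand in the way of an exact answer. (i) An impossibility proof must cover arbitrary interaction. (ii) A matching algorithm cannot lose any constant factor, although faulty agents need not answer consistently with any state and can concentrate on a few decisive questions. (iii) The hull may be arbitrarily thin, while private averages have error of order $n^{-1/2}$. Our contributions, for the model of Section III, are as follows.

- We give an algorithm that tolerates every fixed fraction below $\beta^*$. Each agent broadcasts at most one symbol from an alphabet of size $d+1$. For fixed $d$, $\varepsilon$, and margin, $O(\log(R/(\alpha\eta)))$ agents suffice for error $\alpha$ with failure probability $\eta$. On a finite state set $\mathcal G$, $O(\log(|\mathcal G|/\eta))$ agents suffice for zero error (Theorem 1).
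- For fractions up to a small constant multiple of $\beta^*$, we give a one-bit algorithm whose number of agents and computation are polynomial in $d$ and $\log(R/\alpha)$ (Theorem 2).
- We prove that no locally private algorithm, on any topology, achieves small error with high probability at a fixed fraction above $\beta^*$ (Theorem 3). For fixed $d$ and margin and $\varepsilon\le1$, the exponent $\varepsilon^2n$ is also optimal (Theorem 4).

Section II collects the tools, and Section III presents the model and the main algorithm. Section IV analyzes convergence, Section V analyzes privacy and its cost, and Section VI concludes.

## II. Preliminaries

**Basic Notations:** We write $D=d+1$, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbb B=\{x\in\mathbb R^d:\|x\|\le R\}$. Logarithms are natural unless a base is shown. Halfspaces are closed. Throughout, $\varepsilon>0$ and $\beta^*=(1-e^{-\varepsilon})/D$.

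**Geometric Tools:** Helly's theorem says that if finitely many convex sets in $\mathbb R^d$ have no common point, then some $D$ or fewer of them have none. It implies that every finite list $Z$ of points has a *centerpoint*: a point such that each halfspace containing it contains at least $|Z|/D$ entries of $Z$. We also use two published results.

**Lemma 1** (Fox, Pach, and Suk [15, Corollary 1.2]). *Let $P_1,\dots,P_k\subset\mathbb R^N$ be disjoint finite sets. Let $E\subseteq\prod_jP_j$ be defined by a Boolean combination of $t$ inequalities $g\ge0$, where each polynomial $g$ has degree at most one in each of its $k$ vector arguments. If $|E|\ge p\prod_j|P_j|$, then there are $P_j'\subseteq P_j$ with $\prod_jP_j'\subseteq E$ and*
$$|P_j'|\ge p^{N+1}\,t^{-N}\,2^{-20kN\log_2(N+1)}\,|P_j|.$$

**Lemma 2** (Kashin; see [16]). *There is an absolute constant $K_0\ge1$ such that, for every $D$, some $D\times2D$ matrix $U$ with $UU^\top=I$ has the following property. Every unit vector equals $Ua$ for some $a$ with $\|a\|_\infty\le K_0/\sqrt D$.*

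**Privacy Notions:** Agents communicate for finitely many synchronous rounds. Messages are finite strings, and the agents' private coins are independent. A *transcript* lists all messages with their senders, receivers, and rounds.

A *strategy* of agent $i$ is described by a function $p$ on transcript prefixes. The value $p(\tau)$ is the probability that $i$ sends the messages attributed to it in $\tau$ when it is delivered those addressed to it. For a prefix of $t$ rounds, $p(\tau)$ depends only on what $i$ sends up to round $t$ and receives before round $t$. Summing over its round-$t$ messages gives the value at the preceding prefix, and $p(\emptyset)=1$.

Conversely, any nonnegative function with these properties is a strategy, since its successive ratios are the required conditional probabilities. We will use two consequences.

- **(S1)** An affine combination of strategies that is everywhere nonnegative is a strategy.
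- **(S2)** If the agents use strategies $p_1,\dots,p_n$ with independent coins, then $\tau$ has probability $\prod_ip_i(\tau)$. Given $\tau$, the law of an agent's output depends only on that agent's own state and program.

Let $p_i(\cdot\mid x)$ be the strategy that an algorithm prescribes to agent $i$ with initial state $x$.

**Definition 1** ($\varepsilon$-local DP [17]). An algorithm is $\varepsilon$-locally private if
$$p_i(\tau\mid x)\le e^\varepsilon p_i(\tau\mid x')\quad\text{for all } i,\ \tau,\text{ and } x,x'\in\mathbb B.\tag{1}$$

Equivalently, however the other agents behave, changing the state of agent $i$ changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$.

## III. Problem Formulation and Algorithm Design

### A. Network Model

Agent $i\in\{1,\dots,n\}$ has an initial state $x_i\in\mathbb B$. The bound $f$ is known, and a set of at most $f$ faulty agents is fixed before the execution. Faulty agents may collude and may see all messages of a round before sending their own. In the resilience analysis they may also know all initial states, but not the private coins of normal agents. Let $\mathcal K$ be the convex hull of the normal agents' initial states.

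Our algorithms use a broadcast channel with identified senders. Such a channel can be emulated deterministically on any $(2f+1)$-connected undirected graph with $n>3f$ [18]. For $d\ge2$, the condition $n>3f$ already follows from $f<\beta^*n$. Our impossibility results hold with or without broadcast, on every topology, including directed and time-varying ones.

### B. Privacy Attackers

As in [1], attackers may be curious agents, faulty agents, or eavesdroppers. We let them read all links and compute without limit, and agents share no secret keys. Definition 1 protects an agent even if all other agents collude against it.

### C. Algorithm Design

Algorithm 1 never transmits a state. It keeps public weights $w_H$ on a finite family $\mathcal H$ of halfspaces, with total weight $W$. Call $H$ *valid* if $\mathcal K\subseteq H$. The goal is to find a point in all valid members of $\mathcal H$.

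A point $z\in\mathbb R^d$ is a *proposal* if the halfspaces that miss it have weight at most $W/(6D)$. When no proposal exists, Lemma 3 below divides space into $D$ labeled cells, each disjoint from halfspaces of total weight at least $c_dW$. The agents then identify one cell that contains a normal state. Halfspaces disjoint from that cell cannot be valid.

To identify such a cell, each speaker reports a label biased *away* from its own, as in a negative survey [19]. A cell with no normal state then receives many reports. Faulty agents can add reports but cannot remove them, so a small count is evidence that they cannot forge.

Given a margin $\gamma\in(0,1]$ and a failure probability $\eta\in(0,1/2]$, set $\bar n=n-f$ and
$$b=\frac1{d+e^{-\varepsilon}},\qquad s=\frac{\beta^*}{1-\beta^*},\qquad \kappa=\frac{\gamma s}8,$$
$$L=\Big\lceil\log_2\frac{|\mathcal H|}\eta\Big\rceil,\qquad T=\Big\lceil\frac{10L}{c_d\gamma}\Big\rceil,\qquad m=\frac{\bar n}T.$$
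Note that $Db=1+s$ and $\beta^*\le s\le1$.

---

**Algorithm 1**

**Initialization:** Set every $w_H=1$ and let $Z$ be the empty list. Each agent privately draws a slot $t_i$ uniformly from $\{1,\dots,T\}$.

**For** $t=1,\dots,T$:

1. **Calculation phase.** While $|Z|<3DL$ and a proposal $z$ exists, append $z$ to $Z$ and double the weight of each halfspace that misses $z$. If $|Z|=3DL$, output a centerpoint $\xi$ of $Z$ and stop. Otherwise take $\mathcal H_0,\dots,\mathcal H_d$ and the labeling $\ell$ from Lemma 3.
2. **Transmission phase.** Each agent with $t_i=t$ broadcasts one label. It sends $\ell(x_i)$ with probability $e^{-\varepsilon}b$ and each other label with probability $b$. Only the first report ever sent by an agent is counted.
3. **Update phase.** If some label received fewer than $(1-\kappa)bm$ reports in this slot, *certify* the least such label $j$ and halve the weights in $\mathcal H_j$.

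If the loop ends without an output, output $\xi=0$.

---

All choices in the calculation phase follow a fixed deterministic rule. Hence all normal agents hold the same weights and output the same point. The private choice of slots is inspired by Feige's lightest-bin protocol [20], and the reweighting follows Clarkson [21].

### D. Labeling Construction

The next lemma is related to the homogeneous selection theorem for hyperplanes [22]. Its first step is the sampling argument of [21], [23].

**Lemma 3.** *There is a constant $c_d\in(0,1]$, with $1/c_d\le D^{O(d^2)}$, for which the following holds. Suppose that the weights are positive rationals and no proposal exists. Then there are subfamilies $\mathcal H_0,\dots,\mathcal H_d\subseteq\mathcal H$, each of weight at least $c_dW$, and a map $\ell:\mathbb R^d\to\{0,\dots,d\}$, such that no $x$ belongs to a member of $\mathcal H_{\ell(x)}$.*

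*Proof.* Define the *value* of a finite list of halfspaces as the least norm of a common point, or $\infty$ if there is none. Call an entry *critical* if deleting it lowers the value.

A list has at most $D$ critical entries. This is clear if its value $v$ is zero. Otherwise, apply Helly's theorem to the halfspaces together with the convex set $\{z:\|z\|<v\}$. It gives a sublist of at most $D$ halfspaces with value $v$, and this sublist contains every critical entry.

Let $r=12D^2$ and draw $r+1$ halfspaces independently with probabilities $w_H/W$. Let $q$ be the probability that the first $r$ have a common point. In that event their common point of least norm is unique, and it is not a proposal. The last halfspace therefore misses it with probability greater than $1/(6D)$, and is then critical. By symmetry,
$$\frac q{6D}\le\frac D{r+1},$$
so $q<1/2$. By Helly's theorem and a union bound, $D$ independent halfspaces have empty intersection with probability at least $p=1/(2r^D)$.

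Represent $\{x:\langle u,x\rangle\le h\}$ by $a=(u,h)\in\mathbb R^D$. By Farkas' lemma and Carathéodory's theorem, halfspaces $a_0,\dots,a_d$ have empty intersection exactly when $a_*=(0,\dots,0,-1)$ is a nonnegative combination of some linearly independent $a_j$. By Cramer's rule, this is determined by the signs of the minors of $[a_0,\dots,a_d,a_*]$. Each minor has degree at most one in each $a_j$, and at most $2^{2d+4}$ inequalities specify all the signs.

Scale the weights to integers. Let each of $P_0,\dots,P_d$ contain $w_H$ copies of every $H$, made distinct by one extra coordinate. Apply Lemma 1 with $N=d+2$ and $k=D$. Let $\mathcal H_j$ consist of the halfspaces with a copy in $P_j'$. Its weight is at least $D^{-O(d^2)}W$, and $H_0\cap\dots\cap H_d=\emptyset$ whenever $H_j\in\mathcal H_j$ for all $j$.

Consequently, for each $x$ there is a $j$ such that no member of $\mathcal H_j$ contains $x$. Let $\ell(x)$ be the least such $j$. ∎

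### E. Problems of Interest

**Definition 2.** An algorithm achieves *$(\alpha,\eta)$-resilient vector consensus* if, for all initial states and all behaviors of at most $f$ faulty agents, the outputs $\xi_i$ satisfy both of the following with probability at least $1-\eta$.

- *Safety:* $\operatorname{dist}(\xi_i,\mathcal K)\le\alpha$ for every normal agent $i$.
- *Agreement:* $\|\xi_i-\xi_k\|\le\alpha$ for all normal agents $i,k$.

We ask three questions about $\varepsilon$-locally private algorithms.

1. For which fractions $f/n$ can $\alpha$ and $\eta$ tend to zero as $n$ grows?
2. How fast can they do so?
3. Can the dependence on the dimension be polynomial?

## IV. Convergence Analysis

In this section we assume that exactly $f$ agents are faulty. This loses nothing: the output is common to all agents that follow the algorithm, and counting some of them as faulty only shrinks $\mathcal K$.

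### A. Resilient Vector Consensus

Call a certificate for label $j$ *false* if no normal agent has $\ell(x_i)=j$ under the labeling of that slot. Call a slot *crowded* if more than $(1+\kappa)m$ normal agents chose it.

**Lemma 4.** *Suppose that*
$$m\ge\frac{3D}{\kappa^2}\log\frac{120D}{c_d\gamma}.\tag{2}$$
*Then, with probability at least $1-\eta$, there are fewer than $L$ false certificates and fewer than $L$ crowded slots.*

*Proof.* Fix a set $S$ of $L$ slots and a label $j_t$ for each $t\in S$. For each normal agent $i$ with $t_i=t\in S$, define a bit $B_i$. If slot $t$ reaches its transmission phase and no normal agent has label $j_t$, let $B_i$ indicate that $i$ reports $j_t$. Otherwise let $B_i$ be a fresh Bernoulli variable with mean $b$.

The labeling in slot $t$ is determined before that slot's reports are drawn. Hence, given all slot choices and the earlier history, the bits of slot $t$ are independent with mean $b$. It follows that $\sum_iB_i$ is binomial with parameters $\bar n$ and $bL/T$, so its mean is $bmL$.

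If every $t\in S$ falsely certifies $j_t$, then $\sum_iB_i<(1-\kappa)bmL$, whatever the faulty agents send. By the Chernoff bound, this has probability at most $e^{-\kappa^2bmL/2}$. Similarly, all slots of $S$ are crowded with probability at most $e^{-\kappa^2mL/3}$.

There are at most $(eT/L)^L\le(30/(c_d\gamma))^L$ sets $S$ and $D^L$ label sequences. Since $b\ge1/D$, condition (2) bounds the probability of each of the two failures by $4^{-L}$. Their sum is at most $2^{-L}\le\eta$. ∎

**Lemma 5.** *Suppose that $f\le(1-\gamma)\beta^*n$ and that the event of Lemma 4 occurs. Then $\xi$ belongs to every valid $H\in\mathcal H$.*

*Proof.* Fix a valid $H$. Its weight is halved only when some $j$ with $H\in\mathcal H_j$ is certified. No point of $H$ has label $j$, so that certificate is false.

At any moment, let $Q$ be the number of certificates and $k_H$ the number of entries of $Z$ outside $H$. A proposal multiplies $W$ by at most $1+1/(6D)$, and a certificate multiplies it by at most $1-c_d/2$. Since $|\mathcal H|\le2^L$ and $|Z|\le3DL$,
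$$2^{k_H-L}\le w_H\le W\le2^Le^{L/2}e^{-c_dQ/2}.$$
Therefore
$$k_H<3L\qquad\text{and}\qquad Q<4L/c_d.\tag{3}$$

We next show that the algorithm stops inside its loop. Suppose instead that all $T$ slots are completed. A slot with no certificate contains at least
$$D(1-\kappa)bm=(1-\kappa)(1+s)m\ge(1+s-2\kappa)m$$
reports. If it is not crowded, at least $(s-3\kappa)m\ge(1-\gamma/2)sm$ of them come from faulty agents.

Each faulty agent is counted once, and $\bar n\ge(1-\beta^*)n$ gives $f\le(1-\gamma)smT$. Thus the number of uncrowded slots with no certificate is at most
$$\frac{1-\gamma}{1-\gamma/2}\,T\le\Big(1-\frac\gamma2\Big)T.$$
Hence $Q\ge\gamma T/2-L\ge4L/c_d$, contradicting (3).

So $\xi$ is a centerpoint of $3DL$ proposals. If $\xi\notin H$, some halfspace containing $\xi$ is disjoint from $H$. It contains at least $3L$ proposals, again contradicting (3). ∎

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1]$, $\eta\in(0,1/2]$, and*
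$$f\le(1-\gamma)\beta^*n,\qquad\Lambda=\frac{(d+1)^{Cd^2}}{\gamma^4(1-e^{-\varepsilon})^2}.$$
*In the broadcast model, Algorithm 1 with a suitable $\mathcal H$ gives all normal agents the same output, and:*

*(a) If $0<\alpha\le R$ and $n\ge\Lambda\log\frac R{\alpha\eta}$, it achieves $(\alpha,\eta)$-resilient vector consensus.*

*(b) If the initial states lie in a known finite set $\mathcal G\subset\mathbb B$ and $n\ge\Lambda\log\frac{|\mathcal G|}\eta$, then $\xi\in\mathcal K$ with probability at least $1-\eta$.*

*Proof.* (a) Take an $\alpha/(6R)$-net of the unit sphere with at most $(13R/\alpha)^d$ points. Let $\mathcal H$ consist of the halfspaces $\{x:\langle u,x\rangle\le k\alpha/2\}$, with $u$ in the net and $k$ an integer satisfying $|k|\le2R/\alpha+1$. Then $|\mathcal H|\le(13R/\alpha)^{D}$.

Suppose that the intersection of the valid members contains a point farther than $\alpha$ from $\mathcal K$. By convexity, it contains a point $z$ at distance exactly $\alpha$. Some unit vector $u_*$ satisfies $\langle u_*,z-x\rangle\ge\alpha$ for all $x\in\mathcal K$. Since $\|z-x\|\le3R$, the nearest net vector $u$ satisfies $\langle u,z-x\rangle\ge\alpha/2$ for all $x\in\mathcal K$. Taking $k=\lceil(2/\alpha)\max_{x\in\mathcal K}\langle u,x\rangle\rceil$ gives a valid member that misses $z$, a contradiction. So the intersection of the valid members lies within $\alpha$ of $\mathcal K$.

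(b) For each $k$-dimensional simplex with vertices in $\mathcal G$, include $2(d-k)$ halfspaces whose intersection is its affine hull. If $k\ge1$, also include one halfspace defining each facet within that hull. Then $|\mathcal H|\le2d|\mathcal G|^D$.

The valid members intersect exactly in $\mathcal K$. This is clear if $\mathcal K$ is a point. If $\dim\mathcal K=k\ge1$, choose $k$ affinely independent vertices on any facet of $\mathcal K$ and one vertex off that facet. The resulting simplex supplies both the affine hull of $\mathcal K$ and the inequality for that facet.

In both cases, $L$ is $O(d)$ times the logarithm in the statement. Moreover, $\bar n\ge n/2$, $T\le11L/(c_d\gamma)$, and $\kappa\ge\gamma\beta^*/8$. Hence (2) holds if $C$ is large enough, and Lemmas 4 and 5 complete the proof. ∎

**Remark 1.** The value of $\beta^*$ can be read off a single slot. If a fraction $\beta$ of the agents is faulty, a cell with no normal state receives a share of about $(1-\beta)b$ or more of the reports. Some cell receives a share of at most $1/D$. The two cases are separated exactly when $(1-\beta)b>1/D$, that is, when $\beta<\beta^*$.

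### B. Polynomial Dependence on the Dimension

We now give up a constant factor in $f$ to remove the factor $(d+1)^{Cd^2}$. A *query* is a function $\phi:\mathbb B\to[-1,1]$, and its value $\bar\phi$ is its average over the normal agents' states. The next lemma is a fault-tolerant form of the simulation of statistical queries in [17].

**Lemma 6.** *Let $\lambda=\tanh(\varepsilon/2)$, $\sigma\in(0,1]$, and $\eta\in(0,1/2]$. Suppose that a deterministic procedure makes at most $Q$ adaptive queries, and that*
$$f\le\frac{\lambda\sigma n}{32},\qquad n\ge\frac{C_1Q}{\lambda^2\sigma^2}\log\frac n\eta$$
*for a large absolute constant $C_1$. With probability at least $1-\eta$, the following rule answers every query within $\sigma$ of its value.*

*Each agent draws $t_i$ uniformly from $\{1,\dots,4Q\}$, and only the first $2Q$ slots are used. Let $m=\bar n/(4Q)$. In its slot, agent $i$ broadcasts a sign with mean $\lambda\phi(x_i)$, where $\phi$ is the current query. Only first reports are counted. A slot with at most $(1+3\lambda\sigma/8)m$ reports is accepted, and their sum divided by $\lambda m$ is the answer. Otherwise the query is repeated in the next slot.*

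*Proof.* Let $N_t$ and $S_t$ be the number and the sum of the normal reports in slot $t$, and let $\phi_t$ be its query. We first show that, with probability at least $1-\eta$, every used slot satisfies
$$|N_t-m|\le\lambda\sigma m/8,\qquad|S_t-\lambda m\bar\phi_t|\le\lambda\sigma m/2.\tag{4}$$
By the Chernoff bound, the first inequality fails with probability at most $2e^{-c\lambda^2\sigma^2m}$, for an absolute constant $c>0$.

Let $\mathcal U_t$ be the set of normal agents with $t_i\ge t$, and let $\pi_t=(4Q-t+1)/(4Q)\ge1/2$. For a fixed query $\phi$, Hoeffding's inequality gives
$$\Big|\sum_{i\in\mathcal U_t}\phi(x_i)-\pi_t\bar n\bar\phi\Big|\le\sigma\bar n/8\tag{5}$$
except with probability $2e^{-\sigma^2\bar n/32}$. The query $\phi_t$ is determined by the counts of the two signs in earlier slots. It therefore has at most $(n+1)^{4Q}$ possible values, and we take a union bound over all of them.

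Given the history before slot $t$, the members of $\mathcal U_t$ speak independently with probability $1/(4Q\pi_t)$. Under (5), the conditional mean of $S_t$ is within $\lambda\sigma m/4$ of $\lambda m\bar\phi_t$. Its conditional variance is at most $2m$. By Bernstein's inequality, a further deviation of $\lambda\sigma m/4$ has probability at most $2e^{-c\lambda^2\sigma^2m}$. The total failure probability is thus at most
$$8Qe^{-c\lambda^2\sigma^2m}+4Q(n+1)^{4Q}e^{-\sigma^2\bar n/32},$$
which is at most $\eta$ when $C_1$ is large.

Under (4), an accepted slot has at most $\lambda\sigma m/2$ faulty reports, so its answer errs by at most $\sigma$. A rejected slot has more than $\lambda\sigma m/4$ faulty reports. Since $f\le\lambda\sigma\bar n/16$, at most $Q$ slots are rejected, and $2Q$ slots suffice. ∎

Algorithm 2 uses these queries to bring the states close to radial isotropic position [24]. This position was connected to centerpoints in [6]. The stretching step resembles the rescaling of [25], and the use of Lemma 2 for queries is due to [26].

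Rescale so that $R=1$, and let $0<\alpha\le1$. Let $x$ be the state of a uniformly random normal agent, and let $\zeta$ be independent and uniform in $[-\alpha/\sqrt d,\alpha/\sqrt d]^d$. For an invertible $D\times D$ matrix $A$, define
$$v=(x+\zeta,1),\qquad\theta=\frac{Av}{\|Av\|},\qquad\mu=\mathbb E\theta,\qquad M=\mathbb E\theta\theta^\top.$$

Write $\theta=Ua$ as in Lemma 2, choosing $a$ by a linear program with a fixed tie-breaking rule. The entries of $\sqrt D\,a/K_0$ and their pairwise products lie in $[-1,1]$. Their expectations over $\zeta$ form at most $6D^2$ queries, and an agent can produce its sign for any of them from one sample of $\zeta$. Since $\|U\|=1$, answers with tolerance $\sigma=1/(16K_0^2D)$ give a vector $\hat\mu$ and a symmetric matrix $\hat M$ with
$$\|\hat\mu-\mu\|\le\sqrt2K_0\sigma<\frac1{4D},\qquad\|\hat M-M\|\le2K_0^2\sigma=\frac1{8D}.\tag{6}$$

---

**Algorithm 2**

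**Initialization:** Set $A=I$ and $J=\lceil11D\log(25d/\alpha)\rceil+1$. All queries are answered by one run of the rule in Lemma 6, with $Q=6D^2J$.

**Repeat** at most $J$ times:

1. **Transmission phase.** Obtain $\hat\mu$ and $\hat M$.
2. **Update phase.** If $\hat M$ has a unit eigenvector $u$ with eigenvalue below $3/(8D)$, replace $A$ by $(I+(\sqrt2-1)uu^\top)A$. Otherwise write $A^{-1}\hat\mu=h\cdot(\xi,1)$ with $h>0$, output $\xi$, and stop.

If a step is impossible or the loop ends without an output, output $\xi=0$.

---

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\alpha\le R$, $\eta\in(0,1/2]$, and*
$$f\le c_0\beta^*n,\qquad n\ge\frac{C_0d^5}{(1-e^{-\varepsilon})^2}\log\frac{2dR}\alpha\,\log\frac n\eta.$$
*In the broadcast model, Algorithm 2 achieves $(\alpha,\eta)$-resilient vector consensus with a common output, and each agent broadcasts at most one bit. Given $U$, each agent only counts reports, solves at most one linear program with $O(d)$ variables and constraints, and performs $O(d\log(2dR/\alpha))$ matrix operations and eigendecompositions in dimension $O(d)$.*

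*Proof.* Take $R=1$. We have $Q=O(d^3\log(2d/\alpha))$ and $\lambda\sigma\ge\beta^*/(32K_0^2)$. Lemma 6 therefore applies, and (6) holds in every iteration with probability at least $1-\eta$. Assume that it does, and consider
$$\Psi(A)=\mathbb E\log\|Av\|-\frac1D\log|\det A|.$$
Since $\|x+\zeta\|\le2$, we have $\Psi(I)\le\log\sqrt5$.

To bound $\Psi$ from below, let $g=(g',g_D)$ be a top right singular vector of $A$ of unit length. Then $\|Av\|\ge|\det A|^{1/D}|\langle g,v\rangle|$. If $\|g'\|\le1/4$, then $|\langle g,v\rangle|\ge\sqrt{15}/4-1/2>1/4$.

Otherwise some coordinate of $g'$ has magnitude at least $1/(4\sqrt d)$. Given $x$ and the other coordinates of $\zeta$, the variable $\langle g,v\rangle$ is uniform on an interval of half-length $l\ge\alpha/(4d)$. The average of $\log|\cdot|$ over such an interval is smallest when the interval is centered at zero, where it equals $\log l-1$. In both cases,
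$$\Psi(A)\ge\log\frac\alpha{4ed}\ge\Psi(I)-\log\frac{25d}\alpha.$$

At a stretching step, (6) gives $u^\top Mu<1/(2D)$. The step multiplies $\|Av\|^2$ by $1+\langle u,\theta\rangle^2$ and $|\det A|$ by $\sqrt2$. Hence it changes $\Psi$ by at most
$$\frac1{4D}-\frac{\log2}{2D}<-\frac1{11D}.$$
There are therefore fewer than $J$ stretching steps, and the output step is reached. At that point, (6) gives $M\succeq I/(4D)$.

The closed convex cone $\Gamma=\{hA(y,1):h\ge0,\ \operatorname{dist}(y,\mathcal K)\le\alpha\}$ always contains $\theta$. Let $u$ be any unit vector with $\langle u,\cdot\rangle\ge0$ on $\Gamma$. Then $0\le\langle u,\theta\rangle\le1$, so
$$\langle u,\mu\rangle\ge\mathbb E\langle u,\theta\rangle^2\ge\frac1{4D}.$$
By (6), $\langle u,\hat\mu\rangle>0$. The separation theorem now gives $\hat\mu\in\Gamma$. Taking $u$ proportional to $A^{-\top}(0,\dots,0,1)$ shows that $h>0$. Thus $\operatorname{dist}(\xi,\mathcal K)\le\alpha$. The operation count follows from the description of the algorithm. ∎

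## V. Privacy Analysis

We verify the privacy of both algorithms and then prove that the fault threshold and the accuracy exponent cannot be improved.

### A. Local DP in Resilient Vector Consensus

**Lemma 7.** *Algorithms 1 and 2 are $\varepsilon$-locally private, regardless of how many agents are faulty.*

*Proof.* An agent chooses its slot independently of its state and uses its state in at most one report. Given the earlier messages, each possible report has probability between $e^{-\varepsilon}b$ and $b$ in Algorithm 1, and between $(1-\lambda)/2$ and $(1+\lambda)/2$ in Algorithm 2. Both ratios equal $e^\varepsilon$. Any messages used to emulate broadcast depend on the state only through this report. Hence (1) holds. ∎

### B. Trade-off between Privacy and Resilience

**Theorem 3.** *Let $n\ge2$, $\gamma\in(0,1]$, $f\ge(1+\gamma)\beta^*n+1$, and $\alpha<R/(2d)$. If an $\varepsilon$-locally private algorithm achieves $(\alpha,\eta)$-resilient vector consensus, then*
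$$2\eta\ge\frac1{d+1}-e^{-\gamma^2\beta^*n/3}.$$

*Proof.* Let $v_0,\dots,v_d$ be the vertices of a regular simplex inscribed in $\mathbb B$, and let $\Delta_j$ be the facet opposite $v_j$. On $\Delta_j$ we have $\langle v_j,\cdot\rangle=-R^2/d$. Since $\sum_jv_j=0$, every point $z$ has $\langle v_j,z\rangle\ge0$ for some $j$. Thus every point is at distance at least $R/d$ from some facet.

For each agent $i$ and index $j$, define
$$q_i^j=\frac1d\sum_{k\ne j}p_i(\cdot\mid v_k),\qquad r_i^j=\frac{p_i(\cdot\mid v_j)-e^{-\varepsilon}q_i^j}{1-e^{-\varepsilon}}.$$
By (1), $r_i^j$ is nonnegative, so it is a strategy by (S1). Using $1-\beta^*=(d+e^{-\varepsilon})/D$, we obtain
$$\beta^*r_i^j+(1-\beta^*)q_i^j=\frac1D\sum_{k=0}^dp_i(\cdot\mid v_k).\tag{7}$$
The right side does not depend on $j$.

Define experiment $j$ as follows. Agents 1 and 2 follow the algorithm with states $v_0$ and $v_1$. Every other agent, independently, is faulty with probability $\beta^*$ and then uses $r_i^j$. Otherwise it is normal, with a state drawn uniformly from the vertices of $\Delta_j$. By (7) and (S2), the output $\xi_1$ has the same law in all $D$ experiments.

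By the Chernoff bound, at most $f-1$ agents are faulty, except with probability $\delta=e^{-\gamma^2\beta^*n/3}$. Condition on any such faulty set and on the states. We may then count one more agent as faulty without changing the execution.

- If $j\ne0$, count agent 2 as faulty. All normal states lie in $\Delta_j$, so $\operatorname{dist}(\xi_1,\Delta_j)\le\alpha$ except with probability $\eta$.
- If $j=0$, counting agent 1 as faulty gives $\operatorname{dist}(\xi_2,\Delta_0)\le\alpha$ except with probability $\eta$. Counting both agents as normal gives $\|\xi_1-\xi_2\|\le\alpha$ except with probability $\eta$.

Under the common law of $\xi_1$, therefore,
$$\mathrm P\{\operatorname{dist}(\xi_1,\Delta_j)>2\alpha\}\le2\eta+\delta\quad\text{for every }j.$$
Since $2\alpha<R/d$, one of these $D$ events always occurs. Hence $D(2\eta+\delta)\ge1$. ∎

**Remark 2.** Fix $d$ and $\varepsilon$, and let $f=\lfloor\beta n\rfloor$. By Theorem 1, Lemma 7, and Theorem 3, private consensus with $\alpha,\eta\to0$ is possible in the broadcast model if $\beta<\beta^*$ and impossible if $\beta>\beta^*$. In the plane, the threshold is about $13.1\%$, $21.1\%$, and $31.7\%$ for $\varepsilon=0.5$, $1$, and $3$. As $\varepsilon\to\infty$, it tends to the classical value $1/(d+1)$.

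### C. Trade-off between Privacy and Accuracy

**Theorem 4.** *Let $n\ge2$ and $f\ge1$. Suppose that an $\varepsilon$-locally private algorithm achieves $(\alpha,\eta)$-resilient vector consensus.*

*(a) If $\eta\le1/4$, then $\alpha\ge\frac R4e^{-(\varepsilon^2n+2)/d}$.*

*(b) If $\alpha<R/2$, then $\eta\ge\frac18e^{-\varepsilon^2n/2}$.*

*Proof.* Let all agents follow the algorithm, with agent 1 at the origin and every other agent at $x$. Write $\mathrm P_x$ for the law of the transcript. Counting agent 1 first as faulty and then as normal shows that $\|\xi_1-x\|\le2\alpha$ with probability at least $1-2\eta$. By (S2), $\xi_1$ is obtained from the transcript by a randomized rule that does not depend on $x$.

Again by (S2),
$$\mathrm{KL}(\mathrm P_x\|\mathrm P_{x'})=\sum_{i=2}^n\mathbb E_{\tau\sim\mathrm P_x}\log\frac{p_i(\tau\mid x)}{p_i(\tau\mid x')}.\tag{8}$$
The $i$th term is the divergence between $\mathrm P_x$ and the law obtained by changing only the state of agent $i$. Their likelihood ratio lies in $[e^{-\varepsilon},e^\varepsilon]$, so this term is at most $\varepsilon^2/2$ [27]. Thus (8) is at most $\varepsilon^2n/2$.

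For (a), it suffices to treat $\alpha>0$, since a guarantee for $\alpha$ implies one for every larger value. A maximal subset of $\mathbb B$ with pairwise distances greater than $4\alpha$ has $N\ge(R/(4\alpha))^d$ points. If $x$ is uniform on this set, $\xi_1$ identifies $x$ with probability at least $1/2$. Fano's inequality gives $\frac12\log N\le\varepsilon^2n/2+\log2$, which proves (a).

For (b), take two antipodal points on the boundary of $\mathbb B$. The output $\xi_1$ distinguishes them with error probabilities summing to at most $4\eta$. By the Bretagnolle–Huber inequality, this sum is at least $\frac12e^{-\varepsilon^2n/2}$. ∎

**Remark 3.** Fix $d$ and $\gamma$, and let $\varepsilon\le1$ and $1\le f\le(1-\gamma)\beta^*n$. For large $\varepsilon^2n$, Theorem 1 makes $\alpha/R$ and $\eta$ simultaneously $\exp(-\Omega(\varepsilon^2n))$. By Theorem 4, neither exponent can be improved by more than a constant factor.

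### D. Comparison with CGP

Suppose instead that each agent's strategy satisfies $\rho$-CGP: however the others behave, changing its state from $x$ to $x'$ changes the transcript law by at most $a\rho\|x-x'\|^2$ in Rényi divergence of every order $a>1$. Each term of (8) is then at most $\rho\|x-x'\|^2$. Applying the argument for Theorem 4(b) to two points at distance $5\alpha$ gives, for $n\ge2$, $f\ge1$, and $\eta\le1/16$,
$$\alpha\ge\min\Big\{\frac{2R}5,\ \frac1{7\sqrt{\rho n}}\Big\}.$$
So exponentially small error is impossible under CGP, whatever noise is used. The two notions are incomparable. CGP hides small displacements better, which is what limits accuracy, while local DP hides large displacements better.

**Remark 4.** Safety is imposed on expectations in [1], [8]. Under local DP this cannot hold exactly for an integrable common output $\xi$ computed from the transcript, even if $f=1$.

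To see this, suppose that $\mathbb E\xi\in\mathcal K$ always holds, and fix a unit vector $u$. Let $g(S)=\mathbb E\langle u,\xi\rangle$ when all agents follow the algorithm, those in $S$ start at $Ru$, and the others start at $0$. Then $g(\emptyset)=0$ and $g(\{1,\dots,n\})=R$. By (S1), an agent $i\notin S$ can use the strategy
$$\frac{p_i(\cdot\mid0)-e^{-\varepsilon}p_i(\cdot\mid Ru)}{1-e^{-\varepsilon}}.$$
Safety against this strategy gives $g(S\cup\{i\})\le e^\varepsilon g(S)$. Induction yields $R\le0$, a contradiction. This is why Definition 2 is stated in probability.

## VI. Conclusion

For synchronous agents with broadcast, bounded states, and a fixed faulty set, $\varepsilon$-local DP moves the fault threshold of resilient vector consensus from $1/(d+1)$ to exactly $(1-e^{-\varepsilon})/(d+1)$. Below this threshold the error decays exponentially in the number of agents, and on finite state sets the output lies in the normal hull with high probability.

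Several questions remain. We do not know whether polynomial dependence on $d$ is possible all the way up to $\beta^*$, and we have not treated the boundary case $f/n=\beta^*$. Matching algorithms for asynchronous systems and for the time-varying directed networks of [1] also remain to be found.
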